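# Minimax Non-Parametric Function Estimation with Variable Order Constraints: A Capacity Formula for the Case $s<d/p$

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function on $\mathbb R^d$ is observed in Gaussian white noise and is known to lie between two measurable functions $v$ and $w$. It also belongs to a ball of a homogeneous Triebel–Lizorkin space $\dot F^s_{pq}$ with $p,q\ge1$ and $0<s<d/p$, or to a ball of $BV$ with $d\ge2$. We determine the minimax $L_r$-risk up to factors that do not depend on $v$, $w$, the radius or the noise level. Every finite $r\ge1$ is allowed ($r>1$ for $BV$), including those beyond the Sobolev embedding. The only assumption on the constraints is that some function in the ball of half the radius obeys them. They enter the answer through the volume of the cubes of a given size on which they leave a given amount of room, once a set of small capacity has been deleted. We derive an all-or-nothing law for bounded constraints on a bounded set, and exact rates for a range of singular and heavy-tailed envelopes.

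**Résumé**

Une fonction observée dans un bruit blanc gaussien est encadrée par deux fonctions mesurables et appartient à une boule de $\dot F^s_{pq}$ ($p,q\ge1$, $0<s<d/p$) ou de $BV$ ($d\ge2$). En supposant que la boule de rayon moitié contient une fonction admissible, nous déterminons le risque minimax dans $L_r$ ($1\le r<\infty$, et $r>1$ pour $BV$), à des constantes près indépendantes des contraintes. La formule fait intervenir une capacité.

## 1 Introduction

Functions with jumps and spikes are commonly described by Sobolev, Besov or Triebel–Lizorkin norms of low order. Minimax rates for balls in such spaces were obtained by Delyon and Juditsky (1996), Lepski et al. (1997) and Donoho and Johnstone (1998), among others. Often one also knows that $v\le f\le w$ for given functions $v$ and $w$. Dechevsky and MacGibbon (2009) showed how to truncate and mollify an estimator so that it obeys these bounds and keeps its rate, under convexity assumptions, or regularity and separation assumptions, on $v$ and $w$.

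Their benchmark is the rate available without the bounds, so it does not measure the information that the bounds carry. Their applications assume $s>d/p$, where the functions are continuous. Their Remark 6.6 asks for results in homogeneous spaces, in order to weigh tails against regularity.

Our aim is to find the minimax risk of the constrained class itself, on all of $\mathbb R^d$, in the range $s<d/p$. Two new effects occur there. First, smoothness need not control the loss, so the constraints can turn an infinite risk into a polynomial rate. Second, a function can pass around a small obstacle at little cost in norm, so the local extrema of $v$ and $w$ no longer describe the available room.

Throughout, $1\le p<\infty$, $0<s<d/p$, $1\le r<\infty$ and $p^*=dp/(d-sp)$. The smoothness space $W\subset L_{p^*}(\mathbb R^d)$ is one of the following.

- $W=\dot F^s_{pq}$ with $1\le q\le\infty$. This includes the Besov spaces $\dot B^s_{pp}$ and, for $p>1$, the Sobolev spaces.
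- $W=BV$, normed by total variation. In this case $d\ge2$, $s=p=1$, and we assume $r>1$.

We observe
$$dY(x)=f(x)\,dx+\varepsilon\,dB(x),\qquad x\in\mathbb R^d,\tag{1}$$
where $B$ is Gaussian white noise. Given measurable $v:\mathbb R^d\to[-\infty,\infty)$ and $w:\mathbb R^d\to(-\infty,\infty]$, put
$$\mathcal F=\{f:\|f\|_W\le L,\ v\le f\le w\text{ a.e.}\},\qquad \mathcal R=\inf_{\widehat f}\sup_{f\in\mathcal F}\big(E\|\widehat f-f\|_r^r\big)^{1/r}.$$
Our standing assumption is that
$$\text{there exists } f_0\in\mathcal F\text{ with }\|f_0\|_W\le L/2.\tag{2}$$
We fix any such $f_0$. If $v\le0\le w$, we may take $f_0=0$.

All cubes are dyadic, and $\ell_Q$ is the side of $Q$. Put $C_0=(1-2^{-s})^{-1}$ and fix $\gamma>0$ with $\gamma^{1/p}\le 6^{-d}C_0^{-2}/8$.

**Definition 1.1** *The relative capacity of a measurable set $E\subset Q$ is*
$$\operatorname{cap}(E;Q)=\inf\Big\{\sum_{R\subset Q}b_R^p\,(\ell_R/\ell_Q)^{d-sp}:\ b_R\ge0,\ \sum_{R\subset Q}b_R1_R\ge1\text{ a.e. on }E\Big\}.\tag{3}$$
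*The set $E$ is negligible in $Q$ if $\operatorname{cap}(E;Q)<\gamma$.*

**Definition 1.2** *For $a>0$, a cube $Q$ is $a$-open if at least one of the sets $Q\cap\{w-f_0<a\}$ and $Q\cap\{f_0-v<a\}$ is negligible in $Q$. We write $V(\ell,a)\in[0,\infty]$ for the total volume of the $a$-open cubes of side $\ell$.*

This replaces the Baire functions used by Dechevsky and MacGibbon (2009) with extrema taken off a negligible set.

**Definition 1.3** *A profile is a family of pairs $(m_a,\ell_a)\in(0,\infty)\times2^{\mathbb Z}$, indexed by a set of amplitudes $a\in2^{\mathbb Z}$, such that*
$$\sum_a a^pm_a\ell_a^{-sp}\le L^p,\qquad \sup_a a^p\ell_a^{d-sp}\le L^p.\tag{4}$$
*We put $m_a=0$ for the other amplitudes, and define*
$$\Phi(\varepsilon,L)=\sup\Big\{\sum_a a^rm_a:\ (m_a,\ell_a)\text{ is a profile and } m_a\le V(\ell_a,a)\,e^{-a^2\ell_a^d/\varepsilon^2}\Big\}.\tag{5}$$

A profile describes bumps of height $a$ and width $\ell_a$ that occupy a volume $m_a$. The conditions (4) say that the whole family, and each single bump, fits the smoothness budget. The condition in (5) says that the bumps fit between $v$ and $w$ and are hidden by the noise.

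Our main result, Theorem 3.1, is that under (2)
$$\mathcal R^r\asymp\Phi(\varepsilon,L),$$
uniformly in $v$, $w$, $f_0$, $L$ and $\varepsilon$.

The closest statistical results we know concern constant bounds or tail conditions. Del Álamo et al. (2021) found the rates for bounded functions of bounded variation up to logarithmic factors. Goldenshluger and Lepski (2014) treated bounded densities on $\mathbb R^d$, with a tail condition, again with logarithmic gaps in part of the range. For bounded convex sets and squared Euclidean loss, Neykov (2023) characterized the risk through local entropy, which then has to be computed for the set at hand.

Several of our tools come from potential theory. Deleting a set of small capacity is the idea of Molchanov (1953); see also Maz'ya and Shubin (2005). Rozenblum (1972) used counts of cubes to estimate Dirichlet eigenvalues. Formula (3) is a dyadic model of capacity in the manner of Hedberg and Wolff (1983).

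Section 2 deals with bounded constraints on a bounded set, and Section 3 with the general case. Section 4 gives applications. The proofs are in Section 5, and Section 6 records the limits of the results. Notation and the quoted facts are in the Appendix.

## 2 Bounded constraints on a bounded set

Room that is available at one scale persists at all finer scales. Put $j_1=[(p+2)/(sp)]+1$.

**Lemma 2.1** *Let $E$ be negligible in $Q$. Then $|E|\le|Q|/8$. For each $j\ge1$, at least half of the subcubes $Q'$ of side $2^{-j}\ell_Q$ satisfy*
$$\operatorname{cap}(E\cap Q';Q')\le2^{p+2-jsp}\gamma.$$
*Consequently,*
$$V(\ell,a)\le2\,|\{w-v\ge a\}|,\qquad V(\ell,a)\le2V(\ell',a)\quad\text{for }\ell'\le2^{-j_1}\ell.\tag{6}$$

For fixed bounded constraints this leaves only two possibilities. Write
$$\kappa=sp/d,\qquad r_0=p+2\kappa .$$

**Theorem 2.1** *Let $v$, $w$ and $L$ be fixed and satisfy (2). Assume that $w-v$ is bounded and vanishes outside a bounded set. If no cube is $a$-open for any $a>0$, then $\mathcal F=\{f_0\}$. Otherwise, as $\varepsilon\to0$,*
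$$\mathcal R\asymp\begin{cases}\varepsilon^{2s/(2s+d)},& r<r_0,\\[2pt] \big(\varepsilon^2\log(1/\varepsilon)\big)^{sp/(dr)},& r\ge r_0,\end{cases}\tag{7}$$
*with constants that may depend on $v$, $w$ and $L$.*

For $W=BV$ we have $r_0=1+2/d$, and (7) gives the exact logarithmic factor in the rates of del Álamo et al. (2021) for $r>1$.

## 3 General variable order constraints

From now on only (2) is assumed, unless stated otherwise. The constraints may touch, be infinite, or depend on $\varepsilon$. In this section, constants depend only on $d,s,p,q,r,\gamma$. We write $\langle u\rangle_Q$ for the mean of $u$ over $Q$.

The first lemma is the main step. It shows that the distance between two admissible functions is carried by open cubes, with a single cube size for each amplitude.

**Lemma 3.1** *For all $f,g\in\mathcal F$ there is a profile such that*
$$\|f-g\|_r^r\le C\sum_a a^rm_a,$$
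*and such that each $m_a$ is at most the total volume of the $a$-open cubes $Q$ of side $\ell_a$ with $|\langle f-g\rangle_Q|\ge4a$.*

Conversely, every open cube supports a bump. Atoms are defined in the Appendix.

**Lemma 3.2** *Let $E$ be negligible in $Q$. There is a function $\phi$ with $0\le\phi\le1$ that vanishes a.e. outside $Q\setminus E$ and equals $1$ on a set of measure at least $2^{-d-1}|Q|$. It has an expansion $\phi=\sum_{R\subset Q}\beta_RA_R$ in atoms, with $\beta_R\ge0$, for which $h=\sum_R\beta_R\ell_R^{-s}1_R$ satisfies*
$$\int_Th^p\le C\ell_T^{d-sp}\qquad\text{for every cube }T\subset Q.\tag{8}$$

We now define the estimator. For an array $z=(z_Q)$, let $V^z(\ell,a)$ be the total volume of the $a$-open cubes of side $\ell$ with $|z_Q|\ge2a$. Put
$$\Psi(z)=\sup\Big\{\sum_aa^rm_a:\ (m_a,\ell_a)\text{ is a profile and }m_a\le V^z(\ell_a,a)\Big\}.$$
The residuals of $g$ are $z_Q(g)=Y(Q)/|Q|-\langle g\rangle_Q$. For $\delta>0$, choose $\widehat f\in\mathcal F$ measurably (see the Appendix) so that
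$$\Psi(z(\widehat f))\le\inf_{g\in\mathcal F}\Psi(z(g))+\delta.\tag{9}$$
This estimator obeys both the order constraints and the smoothness constraint.

**Theorem 3.1** *Let $W$ and $r$ be as in Section 1 and assume (2). Then, for all $\varepsilon,L>0$,*
$$c\,\Phi(\varepsilon,L)\le\mathcal R^r\le C\,\Phi(\varepsilon,L),\tag{10}$$
*where the values $0$ and $\infty$ are allowed. The estimator (9) satisfies*
$$\sup_{f\in\mathcal F}E\|\widehat f-f\|_r^r\le C\big(\Phi(\varepsilon,L)+\delta\big).$$
*In particular, uniformly consistent estimation is possible if and only if $\Phi(\varepsilon,L)\to0$ as $\varepsilon\to0$.*

**Remark 3.1** *The function $\Phi$ is non-decreasing in both arguments, and $V$ is non-increasing in $a$. Dividing all amplitudes by a power of two therefore gives*
$$\Phi(K\varepsilon,KL)\le(2K)^r\,\Phi(\varepsilon,L),\qquad K\ge1.\tag{11}$$

At a logarithmic cost one can avoid computing capacities, by adding the order constraints to a multiresolution estimator of the type introduced by Nemirovski (1985).

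Assume that $v=w$ outside $[0,1)^d$ and that $\|w-v\|_\mu\le M$ for some $2<\mu<\infty$. Let $\ell_0\le1/2$ be the largest power of two with $2M^2\ell_0^{d(1-2/\mu)}\le\varepsilon^2$. Let $\mathcal D$ consist of the subcubes of $[0,1)^d$ of side at least $\ell_0$, and let $n$ be their number. Thus $\log n=O(\log(2+M/\varepsilon))$ for fixed $\mu$. Define $\widetilde f$ as a solution of the convex problem
$$\text{minimize }\|g\|_W\quad\text{subject to}\quad v\le g\le w,\qquad |z_Q(g)|\le2\varepsilon\sqrt{|Q|^{-1}\log n}\quad(Q\in\mathcal D),$$
whenever this problem is feasible.

**Theorem 3.2** *Under these assumptions and (2), for every $f\in\mathcal F$, with probability at least $1-1/n$,*
$$\|\widetilde f-f\|_r\le C\sqrt{\log n}\;\mathcal R$$
*simultaneously for all $r$ allowed in Section 1. The estimator does not depend on $L$, $r$ or $f_0$.*

## 4 Applications

We first consider unbounded envelopes and envelopes with unbounded support. Here the exponent of the rate depends on the constraint.

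**Corollary 4.1** *Let $v$, $w$ and $L$ be fixed and satisfy (2). Assume that $|\{w-v\ge a\}|\le Ma^{-\mu}$ for all $a>0$, where $\mu\ge0$, and that $r$ lies strictly between $\mu$ and $r_0$. Then*
$$\mathcal R^r\le C\,\varepsilon^{2\kappa(r-\mu)/(r_0-\mu)}.\tag{12}$$
*For $\mu>0$, $v=0$ and $w(x)=|x|^{-d/\mu}$, this is the exact order as $\varepsilon\to0$ in each of the following cases:*

*(A) $r_0<r<\mu$ and $\mu\ge p^*$;*

*(B) $\mu<r<r_0$ and $\mu\le p^*$.*

In case (A) the singularity of $w$ sets the rate. In case (B) its tail does.

**Remark 4.1** *Case (A) includes losses with $r>\max\{r_0,p^*\}$. For these, removing the bounds on just the unit cube makes the risk infinite. Indeed, $V(\ell,a)\ge1$ then holds for $\ell\le1$. A single amplitude $a\to\infty$, with $\ell^d\asymp a^{-\max\{2,p^*\}}$ and $m\asymp a^{-p}\ell^{sp}$, gives $\Phi\ge c\,a^{r-\max\{r_0,p^*\}}$.*

The next example shows that one can neither require negligible sets to be null nor define them by small measure. Fix $\beta>1$. For each $j\ge j_*$, remove from every subcube of $[0,1)^d$ of side $2^{-j}$ one subcube of side $2^{-[\beta j]}$. Call the remaining set $\Sigma$. The essential infimum of $1_\Sigma$ is zero on every cube, while $|\Sigma|\to1$ as $j_*\to\infty$.

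**Corollary 4.2** *Let $v=0$ and $w=1_\Sigma$. If $\beta>d/(d-sp)$ and $j_*$ is large, the rates (7) hold. If $\beta<d/(d-sp)$, then $\mathcal F=\{0\}$ for every $j_*$.*

Finally, consider regression with random design: $Y_i=f(X_i)+\sigma e_i$, $i=1,\dots,N$. Here the $X_i$ are uniform on $[0,1)^d$, the $e_i$ are standard normal, and all are independent.

**Corollary 4.3** *Assume (2), that $v=w$ outside $[0,1)^d$, and that $w-v\le M$. Then (10) holds in the regression model with $\varepsilon=N^{-1/2}$. The constants depend in addition on $M$ and $\sigma$, but not otherwise on $v$ and $w$.*

## 5 Proofs

**Proof of Lemma 2.1.** Let $b$ be a non-negative sequence on the subcubes of $Q$, and call $e=\sum b_R^p(\ell_R/\ell_Q)^{d-sp}$ its energy. By Hölder's inequality, the mean of $b_R$ over the subcubes of side $2^{-j}\ell_Q$ is at most $2^{-js}e^{1/p}$. Hence
$$\sum_{R\subset Q}b_R|R|\le C_0e^{1/p}|Q|.\tag{P1}$$
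Take $b$ admissible in (3) with $e<\gamma$. Then (P1) gives $|E|\le|Q|/8$.

By (P1), the inequality $\sum_{R\supsetneq Q'}b_R>1/2$ holds for at most a quarter of the cubes $Q'$. The energies of the restrictions of $b$ to the cubes $Q'$, each relative to its own $Q'$, have mean at most $2^{-jsp}\gamma$. So at most a quarter of them exceed $4\cdot2^{-jsp}\gamma$. On every other $Q'$, the restriction of $2b$ is admissible for $E\cap Q'$ and gives the stated bound. Both parts of (6) follow. $\square$

The following lemma is used twice.

**Lemma P1** *Let $\mathcal T$ be a family of subcubes of $Q$ that contains, with each cube, all its ancestors in $Q$. Let $b_R\ge0$ for $R\in\mathcal T$. Call $R$ a record if $b_R>0$ and the rank $[\log_2(b_R\ell_R^{-s})]$ exceeds the ranks of all strict ancestors of $R$ in $Q$. Then*
$$\sum_{R\in\mathcal T}b_R1_R\le2C_0\sum_{\text{records}}b_R1_R.$$
*For any family of records and any $\theta\ge1$,*
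$$\sum(b_R\ell_R^{-s})^\theta1_R\le3\sup\,(b_R\ell_R^{-s})^\theta1_R .$$

**Proof of Lemma P1.** If $b_R>0$, let $R^*$ be the largest cube of maximal rank among $R$ and its ancestors. It is a record, and $b_R\le2b_{R^*}(\ell_R/\ell_{R^*})^s$. Summing this geometric series gives the first inequality. The records containing a given point have distinct ranks, which gives the second. $\square$

**Proof of Lemma 3.1.** We distribute the norm among the level sets of $f-g$, as in Maz'ya's truncation method (see Adams and Hedberg (1996)). Truncation is unbounded on $W$ for large $s$, so a stopping argument takes its place.

Put $u=f-g$, $f_1=f-f_0$, $g_1=g-f_0$ and $\lambda(t)=|\{|u|\ge t\}|$ for $t\in2^{\mathbb Z}$.

*Step 1: reduction to one level.* Fix $0<\rho<\min\{r,p^*\}$, with $\rho>1$ if $W=BV$. Call $t$ *dominant* if $\lambda(t)>0$ and
$$\lambda(t')\le(t/t')^\rho\lambda(t)\qquad\text{for all }t'\in2^{\mathbb Z},\ t'\ge t.\tag{P2}$$
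Since $u\in L_{p^*}$, we have $t^\rho\lambda(t)\to0$ as $t\to\infty$. So if $\lambda(t)>0$, then $t'^\rho\lambda(t')$ attains its maximum over $t'\ge t$ at a dominant $t'$, and $t^r\lambda(t)\le(t/t')^{r-\rho}t'^r\lambda(t')$. Therefore
$$\|u\|_r^r\le C\sum_{t\text{ dominant}}t^r\lambda(t).\tag{P3}$$

We claim that for each dominant $t$ there is a side $\ell(t)$ with these properties:

(i) the $ct$-open cubes $Q$ of side $\ell(t)$ with $|\langle u\rangle_Q|\ge ct$ have total volume at least $c\lambda(t)$;

(ii) $\sum_{t\text{ dominant}} t^p\lambda(t)\ell(t)^{-sp}\le CL^p$.

Granting this, (i) and Hölder's inequality give $ct\le\|u\|_{p^*}\ell(t)^{-d/p^*}$, that is, $t^p\ell(t)^{d-sp}\le CL^p$. Put $a=c't$, $\ell_a=\ell(t)$ and $m_a=c\lambda(t)$, where $c'$ is a small power of two. This is a profile, and (P3) proves the lemma.

*Step 2: choice of the cubes when $W=\dot F^s_{pq}$.* Let $P_R$ be the polynomial projection on $R$ defined in the Appendix, and put
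$$o_R=C_1\big\langle|f_1-P_Rf_1|+|g_1-P_Rg_1|\big\rangle_R.$$
Take $C_1\ge1$ so large that, for each child $R'$ of $R$ and each $F\in\{f_1,g_1,u\}$, both $\langle|F-P_RF|\rangle_{R'}$ and $\sup_{R'}|P_{R'}F-P_RF|$ are at most $o_R$. Telescoping and Lebesgue's differentiation theorem give, for $R\subsetneq Q$ and for a.e. $x\in Q$,
$$\langle|F-P_QF|\rangle_R\le\sum_{R\subsetneq T\subset Q}o_T,\qquad |F(x)-P_QF(x)|\le\sum_{x\in T\subset Q}o_T.\tag{P4}$$
By (A1), there is a strictly positive function $G$ with $\|G\|_p\le CL$ such that $o_R\le\ell_R^sG$ on every cube $R$.

There are an integer $j_0\ge1$ and a power of two $c_1\le1$ with the following property. For any two polynomials $P_1,P_2$ of degree at most $[s]$, some subcube $Q'\subset Q$ of side $2^{-j_0}\ell_Q$ satisfies
$$\inf_{Q'}|P_i|\ge c_1\sup_Q|P_i|,\qquad i=1,2.\tag{P5}$$
Indeed, $\sup_Q|P_1P_2|\ge c\sup_Q|P_1|\sup_Q|P_2|$ by compactness. Take $Q'$ at a maximum point of $|P_1P_2|$ and apply Markov's inequality for polynomials.

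Below, $K$ is a large power of two, and $\eta>0$ is then chosen small. For dominant $t$, put
$$D_t=\{c_1t/4\le|u|\le2Kt\},\qquad\mathcal E_t=\int_{D_t}G^p>0.$$
Let $\ell$ be the largest power of two with
$$\ell^{sp}\mathcal E_t\le\eta^{p+1}t^p\lambda(t),\tag{P6}$$
and put $\ell(t)=2^{-j_0}\ell$. The sets $D_t$ have bounded overlap, so $\sum_t\mathcal E_t\le CL^p$. The maximality of $\ell$ now gives (ii).

By (P2), (P6) and Chebyshev's inequality, the set $\{t\le|u|<Kt,\ \ell^sG\le\eta t\}$ has measure at least
$$(1-K^{-\rho}-\eta)\lambda(t)\ge\tfrac34\lambda(t).$$
Consider the cubes $Q$ of side $\ell$ that meet this set in positive measure. Each has $o_Q\le\eta t$. By (P4),
$$M_Q:=\sup_Q|P_Qu|\ge t-C_0\eta t\ge t/2.$$
So we can choose $F\in\{f_1,g_1\}$ with $\sup_Q|P_QF|\ge t/4$. Let $Q'$ be given by (P5) for $P_Qu$ and $P_QF$. Note that
$$\langle|u-P_Qu|\rangle_{Q'}\le2^{j_0d}\eta t.\tag{P7}$$

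We discard two kinds of cubes.

- Cubes with $M_Q>Kt$. By (P5) and (P7), $|u|\ge c_1Kt/2$ on at least half of $Q'$. By (P2), their total volume is at most $2^{j_0d+1}\lambda(c_1Kt/2)\le\lambda(t)/4$.
- Cubes with $\int_{Q\cap D_t}G^p>\eta^pt^p\ell^{d-sp}$. By (P6), their total volume is at most $\eta\lambda(t)\le\lambda(t)/4$.

The remaining cubes have total volume at least $\lambda(t)/4$.

*Step 3: the cubes $Q'$ are open.* Fix a remaining cube $Q$ and put $\tau=c_1t/8$. On $Q'$ we have
$$4\tau\le|P_Qu|\le Kt,\qquad|P_QF|\ge2\tau,$$
so both polynomials have constant sign there. By (P7), $|\langle u\rangle_{Q'}|\ge\tau$. Let
$$E=\Big\{x\in Q':\sum_{x\in T\subset Q}o_T>\tau\Big\}.$$
By (P4), either $F\ge\tau$ a.e. on $Q'\setminus E$, or $F\le-\tau$ a.e. there. Since $v-f_0\le F\le w-f_0$, the cube $Q'$ is $\tau$-open provided that $E$ is negligible.

The projections are uniformly bounded, so $o_T\le Co_Q$ for $Q'\subsetneq T\subset Q$. These $j_0$ terms therefore sum to at most $\tau/2$. Define
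$$\mathcal T=\Big\{R\subset Q':\sum_{R\subsetneq T\subset Q}o_T\le\tau\Big\}.$$
For $x\in E$, the first cube containing $x$ at which the running sum exceeds $\tau$ belongs to $\mathcal T$. Hence $\sum_{R\in\mathcal T}o_R1_R\ge\tau/2$ on $E$. Apply Lemma P1 in $Q'$ to $(o_R)_{R\in\mathcal T}$. It shows that the sequence equal to $4C_0o_R/\tau$ on the records, and zero elsewhere, is admissible for $E$.

If $R\in\mathcal T$, then (P4) gives $|u-P_Qu|\le2\tau$ on at least half of $R$. That half lies in $D_t$. By the second part of Lemma P1,
$$\sum_{\text{records}}o_R^p\ell_R^{d-sp}\le2\int_{Q\cap D_t}\sum_{\text{records}}(o_R\ell_R^{-s})^p1_R\le6\int_{Q\cap D_t}G^p\le6\eta^pt^p\ell^{d-sp}.$$
Thus $\operatorname{cap}(E;Q')\le C\eta^p<\gamma$. This proves (i).

*Step 4: the case $W=BV$.* By the coarea formula, we can choose $t'\in(t/4,t/2)$ for each $t$ so that the total perimeter $\Pi_t$ of the six sets
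$$\{\pm u>t'\},\qquad\{\pm f_1>t'\},\qquad\{\pm g_1>t'\}$$
satisfies $\sum_tt\,\Pi_t\le CL$. For dominant $t$ we have $\Pi_t>0$. Let $\ell=\ell(t)$ be the largest power of two with $\ell\,\Pi_t\le\eta^2\lambda(t)$. Then (ii) holds.

Each of the six sets splits a cube $Q$ of side $\ell$ into two parts. Let $Z$ be the union of all the smaller parts, and let $\Pi(Q)$ be the total perimeter inside $Q$. By (A3), $|Z\cap Q|\le C\ell\,\Pi(Q)$. So $|Z|\le C\eta^2\lambda(t)$, and (P2) with $\rho>1$ gives
$$\int_Z|u|\le C(K\eta^2+K^{1-\rho})\,t\lambda(t).$$

Keep the cubes that meet $\{|u|\ge t\}\setminus Z$ in positive measure and satisfy
$$\Pi(Q)\le\eta\ell^{d-1},\qquad\int_{Q\cap Z}|u|\le t|Q|/16.$$
For $K$ large and then $\eta$ small, their total volume is at least $\lambda(t)/4$.

On such a cube, each of the six indicators is constant off $Z$. After interchanging $f$ and $g$ if necessary, $u>t'$ on $Q\setminus Z$, and one of $F=f_1$, $F=-g_1$ exceeds $t'$ there. Since $|Z\cap Q|\le C\eta|Q|$, it follows that $\langle u\rangle_Q\ge t/16$.

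It remains to bound the capacity of $E=Q\cap\{F\le t'\}$, which we do by the usual boxing argument. The density of $E$ in $Q$ is at most $2^{-d-1}$. The maximal subcubes $R$ in which its density exceeds $2^{-d-1}$ cover $E$ up to a null set, and its density in each is at most $1/2$. By (A3),
$$\sum\ell_R^{d-1}\le C\,\Pi(Q)\le C\eta\ell^{d-1}.$$
Taking $b_R=1$ on these cubes shows that $E$ is negligible. Hence $Q$ is $t/4$-open, and (i) holds. $\square$

**Proof of Lemma 3.2.** By scaling, let $\ell_Q=1$. Take an admissible $b$ of energy less than $\gamma$. On each maximal cube $T$ with $\sum_{R\subset T}b_R^p\ell_R^{d-sp}>\ell_T^{d-sp}$, reset $b_T=1$ and $b_R=0$ for $R\subsetneq T$. The sequence stays admissible and its energy does not increase. Now
$$\sum_{R\subset T}b_R^p\ell_R^{d-sp}\le\ell_T^{d-sp}\qquad\text{for all }T\subset Q.\tag{P8}$$
In particular, $b_R\le1$. Let $b'_R=2C_0b_R$ on the records, and $b'_R=0$ elsewhere. By Lemma P1, $b'$ is admissible.

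Choose the following smooth functions with values in $[0,1]$:

- translates and dilates $\psi_R$ of one function, with $1_R\le\psi_R\le1_{3R}$;
- a cut-off $\chi$ supported in $Q$ and equal to $1$ on the concentric cube of half the side;
- a function $H$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty]$.

Put $S=\sum b'_R\psi_R$ and $\phi=\chi H(S)$. Then $\phi=0$ a.e. on $E$. By (P1),
$$|\{S>1/2\}|\le4\cdot3^dC_0^2\gamma^{1/p}\le2^{-d-1},$$
so $\phi=1$ on a set of measure at least $2^{-d-1}$.

We expand $\phi$ by smooth truncation, in the manner of Netrusov (see Adams and Hedberg (1996), Chapter 10). Let $S_j$ be the part of $S$ with $\ell_R\ge2^{-j}$, and let $S_{-1}=0$. Telescoping gives
$$\phi=\chi+\sum_{j\ge0}\ \sum_{\ell_R=2^{-j}}b'_R\,\psi_R\,\chi\int_0^1H'\big((1-\theta)S_{j-1}+\theta S_j\big)\,d\theta .$$
Because $b'$ is bounded, $|D^\alpha S_j|\le C2^{j|\alpha|}$ for $1\le|\alpha|\le[s]+1$. Hence each term of the double sum is $Cb'_R$ times an atom, and $\chi$ is a constant times an atom on $Q$.

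Fix $T\subset Q$. The term $\chi$ and the cubes $R\supsetneq T$ contribute at most $C\ell_T^{-s}$ to $h$ on $T$. By Lemma P1, the $p$-th power of the remaining contribution is at most $C\sum_{R\subset T}(b_R\ell_R^{-s})^p1_R$. Now (P8) gives (8). $\square$

**Proof of Theorem 3.1.**

*Upper bound.* We have $\langle\widehat f-f\rangle_Q=z_Q(f)-z_Q(\widehat f)$. So the profile given by Lemma 3.1 for $f$ and $\widehat f$ satisfies
$$m_a\le V^{z(f)}(\ell_a,a)+V^{z(\widehat f)}(\ell_a,a).$$
Splitting each $m_a$ accordingly and using (9), we obtain
$$\|\widehat f-f\|_r^r\le C\big(\Psi(z(f))+\Psi(z(\widehat f))\big)\le C\big(2\Psi(z(f))+\delta\big).$$
It remains to show that $E\Psi(z)\le C\Phi$ for $z=z(f)$. We use only the Gaussian tail bound, which gives
$$EV^z(\ell,a)\le V(\ell,a)\,e^{-a^2\ell^d/\varepsilon^2}.\tag{P9}$$

The supremum defining $\Psi$ may be taken over the countable set of finite profiles with rational $m_a$. By monotone convergence, it suffices to bound $E\sum a^rm_a$ for a random profile that takes finitely many such values and satisfies $m_a\le V^z(\ell_a,a)$. Put
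$$\bar m_a=Em_a,\qquad\bar c_a=E\,m_a\ell_a^{-sp},$$
so that $\sum a^p\bar c_a\le L^p$.

Fix $a$ with $\bar m_a>0$, and let $\ell^\circ$ be the smallest power of two with $(\ell^\circ)^{sp}\ge\bar m_a/(2\bar c_a)$. Then $E\,m_a1\{\ell_a<\ell^\circ\}\le\bar m_a/2$. In particular, with positive probability $m_a>0$ and $\ell_a\ge\ell^\circ$. Since $d>sp$, this gives $a^p(\ell^\circ)^{d-sp}\le L^p$.

Let $\bar\ell_a=2^{-j_1}\ell^\circ$ and $y=a^2\bar\ell_a^{\,d}/\varepsilon^2$. By (6) and (P9),
$$\frac{\bar m_a}2\le E\sup_{\ell\ge\ell^\circ}V^z(\ell,a)\le2V(\bar\ell_a,a)\min\Big\{1,\sum_{i\ge0}e^{-2^iy}\Big\}\le C\,V(\bar\ell_a,a)\,e^{-y}.$$
Also $\bar m_a\bar\ell_a^{-sp}\le C\bar c_a$. Hence $(c\bar m_a,\bar\ell_a)$ is admissible in (5) for a small $c$, and $\sum a^r\bar m_a\le C\Phi$.

*Lower bound.* We use a sparse version of Assouad's argument (see Tsybakov (2009)). It suffices to consider a finite profile admissible in (5).

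Keep its largest amplitude and go through the others in decreasing order. Keep $a$ when $m_a\ge2m_{a'}$, where $a'$ is the amplitude kept last. The terms dropped after $a'$ sum to at most $2a'^rm_{a'}$. Thus we retain at least a third of $\sum a^rm_a$, on amplitudes $a_1<\dots<a_k$ whose volumes satisfy $m_{i+1}\le m_i/2$.

Put $y_i=a_i^2\ell_i^d/\varepsilon^2$. Choose a finite family $\mathcal Q_i$ of $a_i$-open cubes of side $\ell_i$ with total volume $V_i\ge m_ie^{y_i}$, and put
$$\pi_i=\frac{m_i}{2V_i}\le\frac12e^{-y_i}.$$
For $Q\in\mathcal Q_i$, let $\phi_{iQ}$ and $h_{iQ}$ be given by Lemma 3.2 for a negligible set from Definition 1.2. Let $\sigma_{iQ}=1$ if that set is the one involving $w$, and $\sigma_{iQ}=-1$ otherwise. With independent Bernoulli variables $\xi_{iQ}$ of mean $\pi_i$, define
$$f_\xi=f_0+c_2\sum_{i,Q}\xi_{iQ}\sigma_{iQ}a_i\phi_{iQ},\qquad0<c_2\le1/2.$$
At a.e. $x$, the positive terms have distinct dyadic amplitudes, each at most $w(x)-f_0(x)$. Hence $f_\xi\le w$, and similarly $f_\xi\ge v$.

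We next control the norm. Put $h_i=\sum_Q\xi_{iQ}h_{iQ}$ and $\mathcal N(\xi)=\|\sum_ia_ih_i\|_p$. By (A2),
$$\|f_\xi-f_0\|_W\le Cc_2\,\mathcal N(\xi).$$
Let $\Omega_j$ be the union of the cubes $Q\in\mathcal Q_j$ with $\xi_{jQ}=1$. If $j$ is the largest index with $x\in\Omega_j$, then Hölder's inequality gives, at $x$,
$$\Big(\sum_ia_ih_i\Big)^p\le C\sum_{i\le j}(j-i+1)^{2p}a_i^ph_i^p.$$
For $T\in\mathcal Q_j$, (8) gives $\int_Th_i^p\le C(\ell_i^{-sp}+\ell_j^{-sp})|T|$, whichever of $\ell_i$ and $\ell_j$ is larger. Since $E|\Omega_j|=m_j/2$,
$$E\mathcal N^p\le C\sum_{i\le j}(j-i+1)^{2p}a_i^p(\ell_i^{-sp}+\ell_j^{-sp})\,m_j\le CL^p.$$
In the last step we used (4), together with $m_j\le2^{i-j}m_i$ for the first term and $a_i\le2^{i-j}a_j$ for the second.

The function $\mathcal N$ is increasing in $\xi$. By (8) and the second condition in (4), changing one coordinate changes it by at most $CL$. Let $f^0$ and $f^1$ be the values of $f_\xi$ when a given coordinate $\xi_{iQ}$ is set to $0$ and to $1$. If $c_2$ is small enough, then Markov's inequality and (2) show that both belong to $\mathcal F$ with probability at least $1/2$ over the other coordinates.

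Fix such a pair, with laws $\mathbf P_0$ and $\mathbf P_1$. Since $\|f^1-f^0\|_2^2\le\varepsilon^2y_i$,
$$E_0(d\mathbf P_1/d\mathbf P_0)^2\le e^{y_i}.\tag{P10}$$
For $x$ with $\phi_{iQ}(x)=1$, let $\mathcal A=\{|\widehat f(x)-f^0(x)|\ge c_2a_i/2\}$, where $\widehat f$ is now any estimator. Off $\mathcal A$ we have $|\widehat f(x)-f^1(x)|\ge c_2a_i/2$. If $\mathbf P_0(\mathcal A)<\pi_i/2$, then (P10) and the Cauchy–Schwarz inequality give $\mathbf P_1(\mathcal A)\le1/2$. So in every case
$$(1-\pi_i)\mathbf P_0(\mathcal A)+\pi_i\mathbf P_1(\mathcal A^c)\ge\pi_i/4.$$

Averaging over the other coordinates, integrating in $x$ and summing over $Q\in\mathcal Q_i$, we get
$$E\Big[1\{f_\xi\in\mathcal F\}\,\big|\{|\widehat f-f_\xi|\ge c_2a_i/2\}\big|\Big]\ge c\,\pi_iV_i=c\,m_i/2.$$
For any function $u$,
$$\sum_i(c_2a_i/2)^r\,|\{|u|\ge c_2a_i/2\}|\le2\|u\|_r^r.$$
Hence $\sup_{f\in\mathcal F}E\|\widehat f-f\|_r^r\ge c\sum_ia_i^rm_i$, which proves (10). $\square$

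**Proof of Theorem 3.2.** By the union bound, $f$ is feasible with probability at least $1-1/n$. On that event a minimizer exists, by weak compactness in $L_{p^*}$, and it belongs to $\mathcal F$. Apply Lemma 3.1 to $f$ and $\widetilde f$.

If $m_a>0$, there is an $a$-open cube $Q$ of side $\ell_a$ with $|\langle f-\widetilde f\rangle_Q|\ge4a$. By Lemma 2.1, $Q\subset[0,1)^d$ and $a^\mu\ell_a^d\le2M^\mu$. If $\ell_a<\ell_0$, this gives $a^2\ell_a^d\le\varepsilon^2$. Otherwise $Q\in\mathcal D$, and the feasibility of both functions gives $a^2\ell_a^d\le\varepsilon^2\log n$.

Since $n\ge3$, the profile $(m_a/e,\ell_a)$ is admissible in the definition of $\Phi(\varepsilon\sqrt{\log n},L)$. Now use (11) and (10). $\square$

**Proof of Corollary 4.1.** By (6), $V(\ell,a)\le D(a):=2Ma^{-\mu}$. For a profile admissible in (5), put $c_a=a^pm_a\ell_a^{-sp}$. Then $m_a\le D(a)$ and $\ell_a^d\le\varepsilon^2a^{-2}\log(D(a)/m_a)$. Therefore
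$$m_a\le c_a\,a^{-r_0}\big(\varepsilon^2\log(D(a)/m_a)\big)^\kappa,\qquad\sum_ac_a\le L^p.\tag{P11}$$
Bounding the logarithm by a small power gives, for any $\theta\in(0,1)$,
$$m_a\le C_\theta(\varepsilon^{2\kappa}a^{-r_0})^{1-\theta}D(a)^\theta.$$
Define $a_*$ by $a_*^{r_0-\mu}=\varepsilon^{2\kappa}$, and put $x=a/a_*$. Then
$$a^rm_a\le C\,a_*^{r-\mu}\min\big\{x^{r-\mu},\ x^{r-\mu-(1-\theta)(r_0-\mu)}\big\}.$$
For small $\theta$ the two exponents have opposite signs. Summing over $a$ gives (12).

For $w=|x|^{-d/\mu}$ and $f_0=0$, we have $V(\ell,a)\ge ca^{-\mu}$ whenever $\ell^d\le ca^{-\mu}$. Take one amplitude $a\asymp a_*$, with $\ell^d$ a small multiple of $\varepsilon^2a^{-2}$ and $m$ a small multiple of $a^{-\mu}$. In cases (A) and (B), for $\varepsilon\le1$,
$$\varepsilon^2a_*^{\mu-2}=\varepsilon^{2(1-\kappa)(p^*-\mu)/(r_0-\mu)}\le1.$$
This gives $\ell^d\le ca^{-\mu}$. Together with the definition of $a_*$, it also gives both conditions in (4). Hence $\Phi\ge c\,a_*^{r-\mu}$. $\square$

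**Proof of Theorem 2.1.** If no cube is open, Lemma 3.1 gives $f=f_0$ for every $f\in\mathcal F$.

For $r<r_0$, the upper bound is (12) with $\mu=0$. Let $r\ge r_0$. The amplitudes are bounded, so the terms with $m_a\le\varepsilon^2$ contribute at most $C\varepsilon^2$ to (5). By (P11), the others contribute at most $C(\varepsilon^2\log(1/\varepsilon))^\kappa$.

Suppose that some cube is $a_0$-open, where we may take $a_0\in2^{\mathbb Z}$. By (6), $V(\ell,a)\ge c$ for all $a\le a_0$ and all small $\ell$. A single amplitude now gives the lower bound.

- For $r<r_0$, take $a\asymp\varepsilon^{2s/(2s+d)}$, $\ell^d\asymp\varepsilon^2a^{-2}$ and $m$ a small constant.
- For $r\ge r_0$, take $a=a_0$, the largest $\ell$ with $a_0^2\ell^d\le\kappa\varepsilon^2\log(1/\varepsilon)$, and $m=c\ell^{sp}$.

Both choices are admissible in (5) for small $\varepsilon$. $\square$

**Proof of Corollary 4.2.** Take $f_0=0$. Putting $b_R=1$ on the removed cubes bounds the relative capacity of $[0,1)^d\setminus\Sigma$ by
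$$\sum_{j\ge j_*}2^{jd-[\beta j](d-sp)}.$$
In the first case this is less than $\gamma$ for large $j_*$, and Theorem 2.1 applies.

For the second case, note that a subcube $T$ of a cube $Q'$ satisfies
$$\operatorname{cap}(T;Q')\ge c(\ell_T/\ell_{Q'})^{d-sp}.$$
Indeed, let $b$ be admissible with energy $e$, and average $\sum b_R1_R\ge1$ over $T$. The ancestors of $T$ contribute a geometric series, and the subcubes of $T$ are controlled by (P1). This gives $1\le Ce^{1/p}(\ell_{Q'}/\ell_T)^{d/p-s}$.

If some cube were open, Lemma 2.1 would therefore give $2^{-(\beta-1)(d-sp)j}\le C2^{-jsp}$ for all large $j$. This is impossible when $\beta(d-sp)<d$. $\square$

**Proof of Corollary 4.3.** Every $a$-open cube lies in $[0,1)^d$ and has $a\le M$. Use the residuals
$$z_Q(g)=\frac1{N|Q|}\sum_{i=1}^N\big(Y_i-f_0(X_i)\big)1_Q(X_i)-\langle g-f_0\rangle_Q.$$
Each summand has $k$-th absolute moment at most $C^kk!\,|Q|$. Bernstein's inequality gives
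$$\mathbf P(|z_Q(f)|\ge2a)\le2e^{-cNa^2|Q|}.$$
This is (P9), up to a factor $2$, with $\varepsilon^2=1/(cN)$.

The left side of (P10) becomes
$$\Big(\int_{[0,1)^d}e^{(f^1-f^0)^2/\sigma^2}\Big)^N\le e^{CNa_i^2\ell_i^d}.$$
The proof of Theorem 3.1 used the distribution of the data only through (P9) and (P10). The changes in $\varepsilon$ are absorbed by (11). $\square$

## 6 Concluding remarks

**Remark 6.1** *Some slack of the kind in (2) is necessary. If $W$ is a Hilbert space and $L$ is the least norm of a function between $v$ and $w$, then $\mathcal F$ is a single point, even if many cubes are open. Theorem 3.1 also shows that the order of $\Phi$ does not depend on which $f_0$ satisfying (2) is chosen.*

**Remark 6.2** *The estimator (9) depends on $s$, $p$, $r$ and $L$, and we do not claim that it can be computed efficiently. The estimator of Theorem 3.2 still depends on $W$. Adaptation to $s$ and $p$ is not proved here. The capacity itself changes with these parameters.*

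**Remark 6.3** *We have not treated $s\ge d/p$, Besov spaces with $q\ne p$, or density estimation. For densities, the noise level depends on $f$, and the condition $\int f=1$ couples distant cubes. Thus Corollary 4.1(B) addresses the white noise version of the question about tails raised by Dechevsky and MacGibbon (2009), not its density version.*

## Appendix: Preliminaries and notation

We write $[x]$ for the largest integer not exceeding $x$, and $|E|$ for Lebesgue measure. Dyadic cubes are half-open and of all sizes. The cube concentric with $R$ and of three times its side is $3R$. The relation $A\asymp B$ means $cA\le B\le CA$.

The spaces $W$ are realized as subspaces of $L_{p^*}$. We have $\|f\|_{p^*}\le C\|f\|_W$, and the balls of $W$ are closed in $L_{p^*}$.

The operator $P_R$ is the orthogonal projection in $L_2(R)$ onto polynomials of degree at most $[s]$. It extends to $L_1(R)$, with $\sup_R|P_Rf|\le C\langle|f|\rangle_R$. An *atom* on $R$ is a smooth function $A_R$ supported in $3R$ with $|D^\alpha A_R|\le\ell_R^{-|\alpha|}$ for $|\alpha|\le[s]+1$.

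We use the following known facts.

**(A1)** For $W=\dot F^s_{pq}$ as in Section 1 (Seeger (1989); Triebel (1992), Section 3.5),
$$\Big\|\sup_R\ell_R^{-s}\langle|f-P_Rf|\rangle_R1_R\Big\|_p\le C\|f\|_W.$$

**(A2)** For atoms $A_R$ and $\beta_R\ge0$ (Frazier and Jawerth (1990)),
$$\Big\|\sum\beta_RA_R\Big\|_W\le C\Big\|\sum\beta_R\ell_R^{-s}1_R\Big\|_p.$$
No moment conditions are needed, because $s>0$ and $p,q\ge1$. For $BV$ this is the triangle inequality.

**(A3)** For a set $D$ of finite perimeter,
$$\min\{|Q\cap D|,|Q\setminus D|\}\le C\ell_Q\operatorname{Per}(D;\operatorname{int}Q).$$
Also $\|f\|_{BV}=\int\operatorname{Per}\{f>t\}\,dt$, which is the coarea formula (Ambrosio et al. (2000)).

In model (1), the data are the countably many variables $Y(Q)=\int_Qf+\varepsilon B(Q)$. Estimators are allowed to be universally measurable. The set $\mathcal F\subset L_{p^*}$ is Polish, and $(Y,g)\mapsto\Psi(z(g))$ is a non-negative Borel function. Such a function has a universally measurable $\delta$-minimizer (Bertsekas and Shreve (1978), Proposition 7.50), which gives (9).
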